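# The Planning Capacity of a Noisy State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

State aggregation lets a planner share work among states of equal value, but its guarantees require every state to be classified correctly. We study expectimax trees in which each node's class is reported once, through a noisy channel $W$. The planner knows the channel, but not the dynamics or the value of any class. We identify a quantity $J(W)$ that determines whether such an abstraction removes the exponential dependence of planning on depth. With $A$ actions and $J(W)>\ln A$, near-optimal decisions need a number of simulator calls polynomial in the depth, the number of classes and the inverse accuracy, whatever the stochastic branching factor. The label errors then cause no residual loss. If $J(W)<\ln A$, exponentially many calls are needed, even for deterministic trees with known class values. For example, with two actions, 43% of the labels can be replaced by uniformly random ones. We also show that no positive error rate is tolerable when the channel is unknown.

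## Introduction

Sample-based tree search can plan at a cost independent of the number of states, but that cost is exponential in the search depth (Kearns, Mansour, and Ng 2002). State aggregation is a standard remedy. Hostetler, Fern, and Dietterich (2014) bounded the loss from searching an aggregated tree in terms of the largest disagreement between nodes that are merged. They also reported an experiment in which an abstraction that misclassified 30% of the states still improved search. Their bound says nothing about this, since one misplaced state can make it vacuous. Later polynomial bounds for aggregation have the same weakness. Yet any abstraction produced by a classifier will misplace some states.

This paper determines how noisy a value-preserving abstraction can be before it stops making planning tractable. The answer is a threshold for every noise channel. We define a capacity $J(W)$ and show that planning is polynomial when $J(W)$ exceeds the logarithm of the number of actions, and exponential when it falls below. Stochastic branching does not move the threshold, and neither does ignorance of the class values.

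The main work is the upper bound, which faces three obstacles. Errors are permanent, so revisiting a node does not average them out. Maximization seeks out the paths with the most flattering errors. Finally, labels have no meaning until class values are learned, and most nodes carrying a given label may belong to other classes.

We first give a backup rule that corrects labels at every rate below capacity, given a table of class values. We then show that a search using an incomplete table either converges or meets many nodes from missing classes. Last, we use those nodes to complete the table, although none of them can be identified individually.

## Background

### Expectimax Trees

We consider a finite expectimax tree of depth $d$ with root $t_0$. Each node $t$ of depth less than $d$ has at least one and at most $A$ actions, where $A\ge2$. Action $a$ leads to child $t'$ with probability $P(t,a,t')$. Each child belongs to one action, so we also write $P(t'|t)$. The number of children is unrestricted.

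Rewards $R(t)$ are nonnegative and sum to at most 1 along every path. At depth $d$ we have $V^*(t)=R(t)$, and elsewhere
$$Q^*(t,a)=R(t)+\sum_{t'}P(t,a,t')V^*(t'),\qquad V^*(t)=\max_aQ^*(t,a).$$

### Noisy Abstractions

An abstraction $\chi$ maps nodes to a set $\mathcal X$ of $K\ge2$ classes. It is *$q$-consistent* if $|V^*(t_1)-V^*(t_2)|\le q$ whenever $t_1$ and $t_2$ have the same depth and class. This is the value condition in the $(p,q)$-consistency of Hostetler, Fern, and Dietterich (2014), imposed on a whole layer rather than on one abstract history. We impose no condition on optimal actions. The case $q=0$ includes the model-, $Q^*$- and $a^*$-irrelevance abstractions of Li, Walsh, and Littman (2006).

The planner never observes $\chi$. Instead, each node has a *label* $Y(t)$ in a finite alphabet, drawn from the row $W_{\chi(t)}$ of a stochastic matrix $W$. Labels are independent across nodes and are drawn only once.

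A *simulator call* takes an action and a node already seen, starting from the root. It returns a random child, with its identity, actions, reward and label. The planner knows $A$, $d$ and $W$. Probabilities are over labels and simulation, for a fixed tree and a fixed $\chi$.

## A Capacity Criterion

For a distribution $\mu$ on classes, let $\mu W$ be the resulting label distribution. We define the *planning capacity*
$$J(W)=\min\big\{\mathrm{KL}(\mu W\,\|\,\mu'W):\ \mu,\mu'\text{ have disjoint supports}\big\}.$$
It is the least evidence that one label provides for one group of classes against another. The upper bound uses it through the following lemma, where $\mathbb E_x$ averages over a label drawn from $W_x$.

**Lemma 1.** *Suppose $J(W)>\ln A$. There are $\gamma\in(0,1]$ and $M\ge1$ such that every $S\subseteq\mathcal X$ has a score function $\sigma_S$ on labels, with values in $\gamma\mathbb Z\cap[-M,M]$, satisfying*
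$$\mathbb E_x e^{\sigma_S}\le e^{-\gamma}/A\quad(x\notin S),\qquad \mathbb E_x\sigma_S\ge\gamma\quad(x\in S).\tag{1}$$
*There are also functions $g_x$ with $|g_x|\le M/\gamma$ and $\mathbb E_{x'}g_x=\mathbb 1\{x'=x\}$.*

*Proof.* First assume that $W$ has positive entries, and choose $\gamma$ with $J(W)\ge\ln A+3\gamma$. Constant scores work for $S=\emptyset$ and $S=\mathcal X$. Otherwise let $(\nu,\nu')$ minimize $\mathrm{KL}(\nu\|\nu')$, where $\nu$ is a mixture of rows in $S$ and $\nu'$ is a mixture of the remaining rows. Differentiating in the direction of each row gives
$$\mathbb E_x[\nu/\nu']\le1\quad(x\notin S),\qquad \mathbb E_x\ln(\nu/\nu')\ge\mathrm{KL}(\nu\|\nu')\quad(x\in S).$$
Rounding $\ln(\nu/\nu')-\ln A-\gamma$ down to $\gamma\mathbb Z$ gives (1).

For general $W$, mix each row with the uniform distribution with a small weight $\kappa$. By compactness and lower semicontinuity of KL, the capacity still exceeds $\ln A$. Take an unrounded score $\sigma$ for this channel and replace it by $(1-\kappa)\sigma+\kappa\bar\sigma$, where $\bar\sigma$ is its uniform average. Under $W$, this score has the same means and, by Jensen's inequality, no larger exponential moments. Round it as before.

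For the last claim, (1) implies $\mathbb E_x\sigma_S\le-\gamma$ for $x\notin S$. Given $v\in\mathbb R^K$, take $S=\{x:v_x>0\}$. Then $M\|vW\|_1\ge\langle vW,\sigma_S\rangle\ge\gamma\|v\|_1$. So $vW\mapsto v_x$ is a well-defined linear functional of norm at most $M/\gamma$. Its Hahn–Banach extension is $g_x$. □

Put $\lambda=\gamma/(2M^2)$ and $c=\lambda\gamma/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_xe^{-\lambda\sigma_S}\le e^{-c}\qquad(x\in S).\tag{2}$$

## Threshold Results

**Theorem 1.** *Suppose $J(W)>\ln A$, and let $\varepsilon,\delta\in(0,1)$. There is a planner that makes at most $(Kd/\varepsilon\delta)^C$ simulator calls and has the following property. For every tree and every $q$-consistent $\chi$, with probability at least $1-\delta$, its estimates satisfy*
$$|\hat Q(a)-Q^*(t_0,a)|\le dq+\varepsilon\quad\text{for all }a.$$
*The exponent $C$ depends only on $A$ and on the constants $\gamma,M$ of Lemma 1.*

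The planner does not need to know $q$. Its running time is also polynomial, given the ability to evaluate $\sigma_S$ and $g_x$. The proof occupies the next three sections.

**Corollary 1.** *If $J(W)>\ln A$ and $q=0$, an agent making $\mathrm{poly}(K,d,1/\varepsilon)$ calls can play all $d$ steps with expected return at least $V^*(t_0)-\varepsilon$.*

*Proof.* The agent's own path depends on the labels, so we compare it with a path that does not. Let $\beta=4d\ln A/\varepsilon$. The reference policy $\pi(a|t)\propto e^{\beta Q^*(t,a)}$ loses at most $d\ln A/\beta=\varepsilon/4$.

At each node, the agent runs Theorem 1 afresh with accuracy $\varepsilon/(8d\beta)$ and failure probability $\varepsilon/(4d)$. It then draws $a$ with probability proportional to $e^{\beta\hat Q(a)}$. At any fixed node, the expected total variation distance between the two action distributions is at most $\varepsilon/(2d)$. Couple the trajectories until they first differ. The reference trajectory is independent of the labels, so they differ with probability at most $\varepsilon/2$. □

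**Theorem 2.** *Suppose $J(W)<\ln A$. There is $c_0>0$ such that, for all large $d$, every agent making at most $e^{c_0d}$ calls has expected return at most $e^{-c_0d}$ on some deterministic tree with $V^*(t_0)=1$ and $q=0$. This holds even if the class values are given. Consequently, meeting the guarantee of Theorem 1 at all depths up to $d$, with $\varepsilon=1/3$ and $\delta=1/(2d)$, takes at least $e^{c_0d}/d$ calls.*

*Proof.* Let $\mu,\mu'$ attain $J=J(W)$. In the complete $A$-ary tree, choose a uniformly random root-to-leaf path $p$. Give its leaf reward 1, and give all other nodes reward 0. Draw classes independently, from $\mu$ on $p$ and from $\mu'$ elsewhere. Classes in the support of $\mu$ have value 1 and the others have value 0.

Let $\mathbb P_0$ be the law under which all labels are drawn from $\mu'W$. Let $\Lambda_p$ be the likelihood ratio of the labels given $p$ with respect to $\mathbb P_0$. Put $\kappa=(\ln A-J)/2$. Given $p$, Hoeffding's inequality shows that $\Lambda_p>e^{d(J+\kappa)}$ has probability $e^{-\Omega(d)}$.

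Suppose the agent sees at most $k$ leaves. Let $E_p$ be the event that it would see the leaf of $p$ if all rewards were zero. It finds the reward only on $E_p$, and $\sum_p\mathbb P_0(E_p)\le k$. Its success probability is therefore at most
$$e^{-\Omega(d)}+A^{-d}e^{d(J+\kappa)}k=e^{-\Omega(d)}+ke^{-\kappa d}.$$
The first claim follows by averaging over instances.

For the second claim, run the planner at every step and act greedily. A union bound over the $d$ decision nodes of $p$ shows that this agent earns at least $1/2$. □

Knowledge of the channel cannot be replaced by a bound on its error rate.

**Theorem 3.** *Fix $\eta\in(0,1/2)$. Suppose the agent knows only that $W$ reports each class correctly with probability at least $1-\eta$. Then with $k$ calls it earns at most $(k+1)A^{-d}$ on some instance with $V^*(t_0)=1$, $q=0$ and $K=O(d/\eta)$.*

*Proof.* Use the same random tree, with $r=\lceil1/\eta\rceil$ separate classes at each depth. One of these is chosen uniformly to be special, and is given to the node on $p$. The other nodes receive independent uniform non-special classes. The channel reports the special class correctly. It reports any other class as the special one with probability $1/r$, and correctly otherwise.

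Given $p$, all labels are then independent and uniform over the classes of their depth. They reveal nothing about $p$, and the agent sees at most $k+1$ leaves. □

## Correcting Labels by Lookahead

From now on $J(W)>\ln A$, and constants depend only on $A,\gamma,M$. Let $n$ be the least integer exceeding $K$, $d$, $1/\varepsilon$, $1/\delta$ and a sufficiently large constant. Set
$$\alpha=n^{-4},\qquad m=n^{15},\qquad L=\lceil(40/c)\ln n\rceil,\qquad \Gamma=1/(1-e^{-\lambda\gamma}).$$

A *table* $w$ assigns to each depth $1\le j\le d$ and class $x$ either a value in $\{0,\alpha,2\alpha,\dots,1\}$ or the symbol "?". A node is *known* if the entry for its depth and true class is not "?". The planner cannot tell which nodes are known. The table is *sound* if every known node $t$ of depth $j$ satisfies
$$|w(j,\chi(t))-V^*(t)|\le\Delta_j:=(d+1-j)\big(q+(d+5)\alpha\big).$$

There are at most $e^{n^5}$ sets of at most $Kd+1$ tables. We call a probability *negligible* if it is at most $\exp(-n^6+O(n^5))$. Negligible probabilities survive union bounds over such sets and over polynomially many events.

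### The Evidence Backup

For a node $t$ of depth $j$, the label's score for the claim that $V^*(t)$ exceeds $u$ is
$$s(t,u)=\sigma_S(Y(t)),\qquad S=\{x:\ w(j,x)=\text{? or }w(j,x)>u\}.$$
We compute the value that can be defended by starting with credit $b\in\gamma\mathbb Z$, adding scores along the way, and finishing with nonnegative credit. Define
$$\begin{aligned}
G_0(t,b)&=\mathbb 1\{b\ge0\},\\
U_\ell(t,b)&=\int_0^1\mathbb 1\big\{u<G_\ell(t,\,b+s(t,u))\big\}\,du,\\
G_{\ell+1}(t,b)&=R(t)+\max_a\sum_{t'}P(t,a,t')\,U_\ell(t',b).
\end{aligned}$$
At depth $d$ we instead set $G_\ell=U_\ell=R(t)$ for all $\ell$ and $b$. The *lookahead value* is $H^w(t)=G_L(t,0)$. Note that $G_\ell(t,\cdot)$ uses only labels strictly below $t$.

The integral matters. Taking the largest defensible $u$ would allow the test to be chosen after its label is seen, and (1) does not survive that choice. Taking the measure of the defensible claims lets us apply (1) separately to each $u$.

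For a descending path $p=(t_1,\dots,t_L)$ starting at a child of $t$, let $P(p)$ be the product of its transition probabilities. Then $\sum_pP(p)\le A^L$.

**Lemma 2.** *Fix a sound table $w$, a node $t$ of depth $j$, and $\Delta\ge\Delta_{j+1}$.*

*(a) $\mathbb E\,(V^*(t)-\Delta-H^w(t))_+\le\Gamma e^{-cL}$.*

*(b) There are weights $\omega^w(p)\in[0,e^{ML}P(p)]$, determined by the labels strictly below $t$, such that*
$$H^w(t)-V^*(t)-\Delta\le\Gamma\sum_p\omega^w(p).$$
*If all nodes of $p$ are known, then $\mathbb E[\omega^w(p)\mid\text{labels off }p]\le(e^{-\gamma}/A)^LP(p)$.*

*Proof.* For $z$ equal to $t$ or a descendant, define
$$\Phi_\ell(z)=\sum_be^{-b}\big(G_\ell(z,b)-V^*(z)-\Delta\big)_+,\qquad
\Psi_\ell(z)=\sum_be^{\lambda b}\big(V^*(z)-\Delta-G_\ell(z,b)\big)_+.$$
Both are at most $\Gamma$ when $\ell=0$, and both vanish at depth $d$.

We begin with (b). For $z$ strictly below $t$, let $\phi(u)=\sum_be^{-b}\mathbb 1\{u<G_\ell(z,b)\}$. Its integral over $u\ge V^*(z)+\Delta$ is $\Phi_\ell(z)$. Shifting the index $b$ gives
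$$\sum_be^{-b}\big(U_\ell(z,b)-V^*(z)-\Delta\big)_+\le\int_{V^*(z)+\Delta}^\infty e^{s(z,u)}\phi(u)\,du=:\rho_\ell(z)\Phi_\ell(z),$$
where we take $\rho_\ell(z)=0$ if $\Phi_\ell(z)=0$. Always $\rho_\ell(z)\le e^M$.

If $z$ is known, its class lies outside the set $S$ defining $s(z,u)$ for every $u$ in this range. Also, $\phi$ does not depend on $Y(z)$. By (1), averaging $\rho_\ell(z)$ over $Y(z)$ alone gives at most $e^{-\gamma}/A$.

Bounding the maximum over actions by a sum, we have
$$\Phi_{\ell+1}(z)\le\sum_{z'}P(z'|z)\,\rho_\ell(z')\Phi_\ell(z').$$
Unroll this inequality and keep the term $b=0$ of $\Phi_L(t)$. This gives the bound in (b) with $\omega^w(p)=P(p)\prod_i\rho_{L-i}(t_i)$. Each $\rho_{L-i}(t_i)$ depends only on labels at or below $t_i$. Integrating out $Y(t_1),\dots,Y(t_L)$ in that order proves the conditional bound.

For (a), let $\psi(u)=\sum_be^{\lambda b}\mathbb 1\{u\ge G_\ell(z,b)\}$. In the same way,
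$$\sum_be^{\lambda b}\big(V^*(z)-\Delta-U_\ell(z,b)\big)_+\le\int_0^{(V^*(z)-\Delta)_+}e^{-\lambda s(z,u)}\psi(u)\,du.$$
For these $u$ the class of $z$ lies in $S$, whether or not $z$ is known. By (2), the average of the right side over $Y(z)$ is at most $e^{-c}\Psi_\ell(z)$. Using an optimal action $a^*$ in place of the maximum yields
$$\mathbb E\Psi_{\ell+1}(z)\le e^{-c}\sum_{z'}P(z,a^*,z')\,\mathbb E\Psi_\ell(z').$$
Iterating proves (a). □

### Estimating the Backup

Sparse sampling to depth $L$ would cost $n^{\Theta(\log n)}$. Multilevel Monte Carlo (Giles 2008; Beck et al. 2023) avoids this.

**Lemma 3.** *For any fixed labels and table, $H^w(t)$ can be estimated within $\alpha$, with negligible failure probability, using $n^{O(1)}$ calls.*

*Proof.* Let $h=|\gamma\mathbb Z\cap[-M,M]|$. The value $U_\ell(t,b)$ is a known function of the $h$ numbers $G_\ell(t,b+s)$, and it is 1-Lipschitz in each.

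We construct estimators $\hat U^k_\ell$ for $k\ge0$, with $\hat U^0_\ell=0$. For $k\ge1$, $\hat U_0^k$ is exact. Suppose that at every node and credit, $\hat U_\ell^k$ has root mean square error at most $\kappa2^{-k}$ and cost at most $\kappa32^k$, where $\kappa\ge1$. Estimate each expectation in $G_{\ell+1}$ by
$$\sum_{i=1}^k\Big[\text{mean of }16^{k-i}\text{ independent copies of }\hat U_\ell^i(t',b)-\hat U_\ell^{i-1}(t',b)\Big],$$
where each copy draws one child $t'$.

The bias is at most $\kappa2^{-k}$. The standard deviation is at most $\sum_i3\kappa2^{-i}4^{i-k}\le6\kappa2^{-k}$. The cost is at most $\sum_i16^{k-i}\cdot3\kappa32^i\le6\kappa32^k$. Substituting these estimates into $G_{\ell+1}$ and $U_{\ell+1}$ therefore multiplies $\kappa$ by at most $7Ah$.

After $L$ steps, $\kappa=n^{O(1)}$. Take the least $k$ with $\kappa2^{-k}\le\alpha/2$, and return the median of $O(n^6)$ independent runs. □

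## Searching with an Incomplete Table

Our search is a randomized variant of forward search sparse sampling (Walsh, Goschin, and Littman 2010). It grows a tree from a start node $r$.

When a node $t$ joins this tree, it receives once and for all an estimate $\hat H(t)$ of $H^{w_t}(t)$ from Lemma 3, clipped to $[0,1]$. The table $w_t$ is specified later. At depth $d$, $\hat H(t)=R(t)$. *Expanding* $t$ draws $m$ children per action, which defines empirical probabilities $\hat P$, and adds the distinct children to the tree. Unexpanded nodes have $\hat V=\hat H$, and expanded nodes have
$$\hat V(t)=\min\Big\{\hat H(t),\ R(t)+\max_a\sum_{t'}\hat P(t,a,t')\hat V(t')\Big\}.$$

A *trial* descends from $r$, taking maximizing actions and sampling from $\hat P$, until it reaches an unexpanded node. It expands that node if its depth is less than $d$. Trials never increase $\hat V(r)$.

For the analysis, draw all expansion samples in advance. They form a tree $\hat{\mathcal T}$ of out-degree at most $Am$ that is independent of the labels.

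Fix an integer $N=n^{O(1)}$ that exceeds $n^7$, $\Gamma(Ae^M)^L/\alpha$, and the number of calls in any trial. We count the evaluation of $r$ as part of the first trial. Let $r$ have depth $j$, and put $\Delta=\Delta_{j+1}$.

A *walk* from $t$ takes $L$ uniformly random actions, stopping early at depth $d$. Its nodes do not include $t$. For a sound table $w$, we say that $t$ is

- *exposed* if a walk from $t$ meets an unknown node with probability at least $1/N$;
- *noisy* if $\Gamma\sum_p\omega^w(p)\ge\alpha$, where the sum is over paths of known nodes.

If $t$ is not exposed, the paths containing an unknown node contribute at most $\Gamma(Ae^M)^L/N\le\alpha$ to Lemma 2(b). Hence
$$t\text{ neither exposed nor noisy}\ \Longrightarrow\ H^w(t)\le V^*(t)+\Delta+2\alpha.\tag{3}$$

The search is attracted to noisy nodes, so it is not enough that they are rare. We need to know that they cannot form large connected sets on their own.

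**Lemma 4.** *Fix a set $\mathcal W$ of at most $Kd+1$ sound tables, and call a node noisy if it is noisy for some $w\in\mathcal W$. Except with negligible probability, every subtree of $\hat{\mathcal T}$ rooted at $r$ that has $k$ non-noisy nodes has at most $(L+2)(k+n^6)$ nodes.*

*Proof.* Condition on $\hat{\mathcal T}$. Put $y=1/((L+1)Am)$ and $\theta=y/6$. For a path $p$ below $t$, let $\partial p$ consist of the nodes of $\hat{\mathcal T}$ that are not on $p$ and whose parent is $t$ or lies on $p$. Then $|\partial p|\le1/y$. Define, from the leaves of $\hat{\mathcal T}$ upward,
$$F(t)=\theta\prod_{t'\text{ child of }t\text{ in }\hat{\mathcal T}}(1+F(t'))+\frac{\Gamma}{\alpha\theta}\sum_{w\in\mathcal W}\ \sum_{p\text{ known for }w}\omega^w(p)\prod_{t'\in\partial p}(1+F(t')).$$

We first show that $\mathbb EF(t)\le y$. The factors in either product depend on disjoint subtrees. Those in the second product do not depend on labels on $p$. By induction, each product has mean at most $(1+y)^{1/y}\le e$. Lemma 2(b) gives
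$$\mathbb EF(t)\le e\theta+e\,\frac{\Gamma(Kd+1)e^{-\gamma L}}{\alpha\theta}\le2e\theta\le y.$$
Here we used $\Gamma(Kd+1)e^{-\gamma L}/\alpha=O(n^{-34})\le\theta^2$.

Next, we show that a subtree rooted at $t$, with $k$ non-noisy and $k'$ noisy nodes, forces
$$F(t)\ge\theta^{\,k-k'/(L+1)}.$$
If $t$ is not noisy, this follows by induction from the first term of $F(t)$. Suppose $t$ is noisy for $w$. Deleting $t$ and any path $p$ leaves subtrees rooted in $\partial p$. Together they have at most $k$ non-noisy nodes and at least $k'-L-1$ noisy ones. By induction, the product over $\partial p$ is at least $\theta^{k-k'/(L+1)+1}$. The coefficients of these products for the table $w$ sum to at least $1/\theta$, which proves the claim.

By Markov's inequality, $F(r)\le e^{n^6}$ except with negligible probability. Since $1/\theta\ge e$, this implies $k'\le(L+1)(k+n^6)$. □

**Lemma 5.** *Consider a search with $T$ trials, where $N^{14}\le T\le N^{33}$, that uses at most $Kd+1$ distinct tables. Suppose that, for all $t$ and $w$, the event "$t$ is seen and $w_t=w$" does not depend on the labels strictly below $t$. With probability at least $1-2n^{-2}$, the following implication holds. If all tables used are sound, and at most $3T/N$ nodes $t$ of the search tree are exposed for $w_t$, then at the end*
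$$|\hat V(r)-V^*(r)|\le\Delta+(d+4)\alpha.$$

*Proof.* Except with negligible probability, all estimates from Lemma 3 are accurate, and every expansion has $|\sum_{t'}(\hat P-P)(t,a,t')V^*(t')|\le\alpha$ for all $a$. By a union bound, we may also assume that Lemma 4 holds for every $\mathcal W$.

*Underestimation.* Let $\hat\mu(t)$ be the probability that a fixed optimal policy reaches $t$ from $r$ under $\hat P$. Unrolling the definition of $\hat V$ along this policy gives
$$V^*(r)-\Delta-\hat V(r)\le d\alpha+\sum_{t\text{ seen}}\hat\mu(t)\big(V^*(t)-\Delta-H^{w_t}(t)\big)_+.$$
Restrict the sum to nodes whose table is sound. By the assumption on $w_t$ and Lemma 2(a), its mean is at most $d\Gamma e^{-cL}$. It therefore exceeds $\alpha$ with probability at most $n^{-2}$.

*Overestimation.* Call $t$ *hot* if $\hat H(t)>V^*(t)+\Delta+3\alpha$. Nodes of depth $d$ are never hot. Call a trial hot if every node on its descent is hot, including the last.

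Write $o=\hat V-V^*-\Delta$. We have $o\le1$ everywhere, and $o\le3\alpha$ at nodes that are not hot. At an expanded node with maximizing action $a$, we have $o(t)\le\alpha+\sum_{t'}\hat P(t,a,t')o(t')$. Induction on height gives
$$o(r)\le(d+3)\alpha+\Pr(\text{the next trial is hot}).$$

Suppose that $o(r)>(d+4)\alpha$ at the end. By monotonicity, every trial was then hot with conditional probability greater than $\alpha$. By Azuma's inequality, outside a negligible event, at least $\alpha T/2$ trials were hot.

The nodes expanded by hot trials are distinct and form a subtree rooted at $r$. By (3), each is noisy or exposed for its own table. Lemma 4 bounds their number by $(L+2)(3T/N+n^6)<\alpha T/2$, a contradiction. □

## Learning the Class Values

### Audits

A *round* consists of $N^{14}$ trials, during which the current table does not change. Whenever a trial's simulator call returns a node not seen before in the run, we immediately launch a walk from that node with probability $N^{-3}$. This includes calls made inside Lemma 3. The nodes on these walks are all new, so the walks are disjoint. A round has at most $N^{15}$ walks and makes at most $(L+1)N^{15}$ calls.

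Let $Z_j$ be the set of depth-$j$ nodes on the round's walks, and put $\tau=N^8$. The round *raises the alarm* $(j,x,Z_j)$ if the entry $(j,x)$ is "?" and
$$\sum_{z\in Z_j}g_x(Y(z))\ge10\tau.$$
If several entries qualify, it chooses the first. A round without an alarm is *quiet*.

### The Planner

The planner keeps one global table, initially all "?", and uses three procedures.

**Eval$(z,w)$** is a self-contained run of one round from $z$, with $w_t=w$ throughout. It returns $v(z,w)=\hat V(z)$ and any alarm. It never uses $Y(z)$. Its result is stored and reused if requested again.

**Learn$(j,x,Z)$** runs Eval$(z,w)$ for each $z\in Z$, where $w$ is the current table. If one of these raises an alarm, it calls Learn on that alarm and then starts over. Otherwise it sets entry $(j,x)$ to the least grid point $u$ with
$$\sum_{z\in Z}g_x(Y(z))\,\mathbb 1\{v(z,w)\le u\}\ \ge\ \tfrac12\sum_{z\in Z}g_x(Y(z)).\tag{4}$$
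This estimates the median evaluation among the true members of class $x$. The point $u=1$ always qualifies.

**Main** performs a single search from $t_0$ for $N^{19}$ rounds, calls Learn after each alarm, and returns $\hat V(t_0)$. For Main, a node counts as seen once any procedure has seen it. The table $w_t$ is the one that was current when $t$ was first seen. This rule prevents a table fitted to the labels below $t$ from being used to dismiss $t$.

### Analysis

Give Main, and each pair $(z,w)$, an independent seed that supplies all coin flips and simulator outcomes of that run. The *package* of a non-root node consists of the labels and Eval seeds of that node and its descendants. Packages at the same depth are independent. A run uses a node's package only after seeing the node. In particular, both Eval and Main satisfy the assumption on $w_t$ in Lemma 5.

For $z$ of depth $j$, say that Eval$(z,w)$ *fails* if it is quiet and
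$$|v(z,w)-V^*(z)|>\Delta_{j+1}+(d+4)\alpha.$$

**Lemma 6.** *Fix a round of Main, or the round of Eval on fixed arguments. Let $k_{j,x}$ be the number of nodes of true class $x$ in $Z_j$. Except with negligible probability, the following hold for all $j$ and $x$.*

*(a) For every table $w$ and grid point $u$,*
$$\Big|\sum_{z\in Z_j}\big(g_x(Y(z))-\mathbb 1\{\chi(z)=x\}\big)\,\mathbb 1\{v(z,w)\le u\}\Big|\le\tau.$$

*(b) If the round is quiet and its current table is sound, at most $2N^{13}$ nodes first returned during the round are exposed for that table.*

*(c) For every sound $w$, Eval$(z,w)$ fails for at most $k_{j,x}/10+\tau$ of the class-$x$ nodes in $Z_j$.*

*Proof.* We repeatedly use Azuma's inequality in the following form. A martingale with at most $N^{15}$ increments, each bounded by a constant, deviates by $\tau=N^8$ with negligible probability.

For (a), condition on everything outside the depth-$j$ packages. Reveal each of those packages when its node is first seen. Membership in $Z_j$ is decided before the package is revealed. Within the package, $v(z,w)$ is independent of $Y(z)$. The summands are therefore martingale differences, by Lemma 1. Take a union bound over $j,x,w,u$.

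For (b), the round has at most $N^{12}+\tau$ walks except with negligible probability. These contain at most $N^{13}$ nodes. Let $X$ count the other new nodes that are exposed. Each of them launches a walk that meets an unknown node with conditional probability at least $N^{-4}$. Except with negligible probability, the walks thus contain at least $XN^{-4}-\tau$ unknown nodes.

In a quiet round, (a) with $u=1$ gives $k_{j,x}\le11\tau$ for each "?" entry. Hence $X\le12Kd\,N^{12}\le N^{13}$, which proves (b).

For (c), first apply (b) and Lemma 5 to Eval$(z,w)$ for fixed $z$ and sound $w$. If it is quiet, it has at most $2N^{13}+1\le3N^{14}/N$ exposed nodes, so it fails with probability at most $1/10$. Failure is determined by the package of $z$. The filtration used for (a) now gives (c). □

*Proof of Theorem 1.* We bound the cost, show that the table stays sound, and then apply Lemma 5.

*Cost.* An alarm raised by Eval$(z,w)$ concerns a depth greater than that of $z$. So nested calls to Learn have increasing depths, and each call fills a different entry. There are at most $Kd$ calls to Learn, and at most $Kd+1$ tables arise.

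Each pass over a set $Z$ either completes a call to Learn or starts one, so there are at most $2Kd$ passes. Learn therefore makes at most $2Kd(L+1)N^{30}\le N^{31}$ simulator calls in total. The whole planner makes at most $N^{35}$.

*Soundness.* For a fixed node $z$, consider the event that the conclusions of Lemma 6 fail for Eval$(z,w)$ for some $w$. It has negligible probability and is determined by the package of $z$. It is thus independent of whether $z$ is ever seen. At most $N^{35}$ non-root nodes are seen. Summing over $z$ shows that, outside a negligible event, Lemma 6 holds for every round executed.

The initial table is sound. Suppose that Learn fills entry $(j,x)$ while the current table $w$ is sound. Its alarm and Lemma 6(a) give $k:=k_{j,x}\ge9\tau$. The right side of (4) lies between $(k-\tau)/2$ and $(k+\tau)/2$.

Let $[v_-,v_+]$ be the range of $V^*$ on class $x$ at depth $j$, so that $v_+-v_-\le q$. Put $\Delta'=\Delta_{j+1}+(d+4)\alpha$. All evaluations in the last pass were quiet. By Lemma 6(a) and (c), the left side of (4) is

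- at most $k/10+2\tau<(k-\tau)/2$ when $u<v_--\Delta'$;
- at least $9k/10-2\tau\ge(k+\tau)/2$ when $u\ge v_++\Delta'$.

The new entry lies in $[v_--\Delta',\,v_++\Delta'+\alpha]$. It is within $q+\Delta'+\alpha=\Delta_j$ of every value in the class, so the table remains sound.

*Accuracy.* We count the nodes that are exposed for their own tables, according to where they were first seen. Quiet rounds of Main contribute at most $2N^{13}\cdot N^{19}$. Its at most $Kd$ other rounds contribute at most $Kd(L+1)N^{15}$. Learn contributes at most $N^{31}$, and the root contributes one. The total is at most $3N^{32}$.

Lemma 5 with $T=N^{33}$ now shows that, with probability at least $1-3n^{-2}$,
$$|\hat V(t_0)-V^*(t_0)|\le\Delta_1+(d+4)\alpha\le dq+(d+1)(d+5)\alpha\le dq+\varepsilon.$$

To estimate $Q^*(t_0,a)$, run the planner with the root restricted to action $a$. Doing so for every action fails with probability at most $3An^{-2}\le\delta$. It costs at most $AN^{35}=n^{O(1)}$ calls. □

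## Illustration

Write $\mathrm{kl}(\cdot\|\cdot)$ for the divergence between Bernoulli distributions.

**Random relabeling.** Suppose each label is replaced, with probability $\eta$, by a uniformly random class. For a fixed split of the classes, convexity and symmetry make the uniform mixtures least favorable. Hence
$$J(W)=\min_{f\in\{1/K,\dots,(K-1)/K\}}\mathrm{kl}\big(1-\eta f\,\big\|\,\eta(1-f)\big).$$
Numerically, the minimum over all $f\in[0,1]$ equals $\ln2$ at $\eta\approx0.435$. With two actions, $\eta=0.43$ is therefore tolerable for every $K$. The scores need only record whether the label lies in $S$. A score with slack for one $f$ works for nearby $f$, so compactness makes $\gamma$, $M$ and $C$ independent of $K$.

**Missing labels.** Suppose each node is labeled correctly with probability $\kappa>0$ and left blank otherwise. Then $J(W)=\infty$. We may give a large positive score, of order $(\ln A)/\kappa$, to labels in $S$, and a score just below $-\ln A-\gamma$ to everything else. Any fixed fraction of labeled nodes thus suffices for polynomial planning, again with $C$ independent of $K$.

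These results need the underlying abstraction to preserve values. The noisy abstraction in the experiment of Hostetler, Fern, and Dietterich (2014) was derived from one that preserves only optimal actions. No polynomial worst-case bound exists for that class, even without noise. In the trees of Theorem 2, all nodes of a layer share an optimal action, so a single uninformative class would qualify.

## Related Work

Loss bounds for approximate aggregation were given by Hostetler, Fern, and Dietterich (2014; 2017) and by Abel, Hershkowitz, and Littman (2016). Sample bounds governed by the number of abstract states were obtained by Dong, Van Roy, and Zhou (2019) and by Efroni, Ghavamzadeh, and Mannor (2020). Weisz et al. (2021) treat linearly realizable $V^*$. These guarantees depend on a uniform approximation error, which random misclassification can make maximal. Work on partially observable problems allows noisy observations (Jin et al. 2020), but there the hidden classes have Markov dynamics and the noise is redrawn at each visit.

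The closest work on permanent noise concerns a single path in a deterministic tree. It includes sequential decoding (Fano 1963), search with random costs (Karp and Pearl 1983), and search with noisy advice (Boczkowski et al. 2021). Arias-Castro et al. (2008) showed that a Gaussian trail in a binary tree becomes detectable when its divergence per node reaches $\ln2$. Theorem 2 adapts this planted-path idea to least favorable mixtures. Theorem 1 shows that the same obstruction is the only one, even with arbitrary chance nodes, arbitrary rewards and labels of unknown meaning. That ordinary backups can amplify evaluation errors is known from game-tree pathology (Nau 1983).

Several tools are borrowed. The scores in Lemma 1 are growth-optimal tests in the sense of Grünwald, de Heide, and Koolen (2024). The functions $g_x$ are the unbiased correction for label noise of Natarajan et al. (2013). The integral in our backup is a monotone rearrangement (Chernozhukov, Fernández-Val, and Galichon 2010), and Lemma 4 is a Peierls-type argument. Optimism about unknown entries follows Brafman and Tennenholtz (2002). Learning values recursively on demand resembles the method of Krishnamurthy, Agarwal, and Langford (2016).

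## Summary

A noisy value-preserving abstraction permits polynomial planning when $J(W)>\ln A$ and leaves planning exponential when $J(W)<\ln A$. Below the noise threshold, search removes the effect of misclassification entirely, without knowing the class values and at any stochastic branching factor. The channel itself must be known.

Our polynomial has a large degree, and the planner is not proposed for practical use. We leave open the case $J(W)=\ln A$. We also leave open dependent labels, which arise when transpositions force different tree nodes to share one label.
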